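# Threshold Analysis of Noise-Stable Completion for Low-Rank Matrices and Tensors

Claude

*Autonomous unpublished manuscript*

## Abstract

Low-rank completion is a standard tool in recommendation, link prediction and relational learning, where each object often appears in only a few observations. The number of observed entries is then proportional to the dimension. In this regime it has remained open how many entries are needed for the estimation error to vanish with the noise, uniformly in the dimension. In this paper, we answer this question for matrices and tensors with random factors, for every fixed order $k\ge2$ and rank $r\ge2$. We show that there is a sharp threshold, equal to the $r$-orientability threshold of random $k$-uniform hypergraphs. Below it, even noiseless data do not allow a positive fraction of the entries to be estimated to arbitrary precision. Above it, an explicit fraction of the entries, up to an arbitrarily small loss, can be estimated with error proportional to the noise level, even under adversarial noise. No estimator achieves a larger fraction.

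## 1. Introduction

Low-rank completion estimates a matrix or tensor from a small random subset of its entries. For an incoherent $n\times n$ matrix of fixed rank, $n\,\mathrm{polylog}(n)$ entries give exact recovery [1], and the recovery tolerates noise [2]. For a generic tensor of fixed order and rank, $(1+o(1))n\log n$ entries are necessary and sufficient for uniqueness [3]. The logarithm is needed to see every row or slice. With $O(n)$ uniformly sampled entries some slices are missed, and the question becomes which part of the array can still be learned accurately.

Keshavan, Montanari and Oh [4] asked how many entries are needed in this regime to reach a given accuracy. Upper bounds of order $n$ are known for matrices [4, 5, 6] and for tensors [7, 8]. However, in these results the number of entries per row grows as the required error decreases. They therefore do not show that a fixed number of entries per row gives an error that vanishes with the noise, and they do not identify the critical number.

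In this paper, we find the critical number and the exact fraction of entries that can be estimated above it. For an $n\times n$ matrix of rank two, the fraction jumps from $0$ to about $0.56$ at $3.588n$ entries. For an $n\times n\times n$ tensor of rank two, it jumps from $0$ to about $0.93$ at $5.929n$ entries. Theorem 1 gives the upper bound on the fraction and Theorem 2 gives the matching lower bound. Both are information-theoretic, like the thresholds of Wu and Verdú [9] for compressed sensing.

Note that an algebraic version of the problem has been studied through rigidity theory [10, 11]. Király, Theran and Tomioka [11] conjectured the location of the algebraic transition for matrices, and for $k=2$ our threshold is their constant. The closest result is due to Peled [12], who located the corresponding transition for the generic rigidity matroid of a random graph and computed its asymptotic rank, building on [13]. Lemma 1 below is a tensor counterpart of that rank computation. An algebraic statement, however, allows the sensitivity to noise to grow arbitrarily with $n$, and it does not exclude distant arrays that fit the data approximately. We keep the noise level fixed as $n\to\infty$, so we must control approximate solutions.

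## 2. Observation Model

Fix $k\ge2$ and $r\ge2$. Let $V$ be the union of disjoint classes $V_1,\dots,V_k$ of $n$ vertices each, and put $N=kn$. Each vertex $v$ carries a vector $p_v\in\mathbb R^r$. The $rN$ coordinates are i.i.d. with a bounded density and finite variance, for example standard Gaussian. The entry at position $e=(e_1,\dots,e_k)\in\Omega=V_1\times\dots\times V_k$ is

$$T_e=f_e(p)=f(p_{e_1},\dots,p_{e_k}),\qquad f(z_1,\dots,z_k)=\sum_{a=1}^r\prod_{t=1}^k z_{t,a}.\tag{1}$$

The mask $H$ is a list of $m=\lfloor\alpha N\rfloor$ independent uniform positions. We call them *edges* and count them with multiplicity. For each edge we observe a possibly noisy value $y_e$ of $T_e$. An estimator $\hat T$ is computed from $(H,y)$ and tested at an independent uniform position $e^*$. Thus $\mathbb P(|\hat T_{e^*}-T_{e^*}|\le\Delta)$ is the expected fraction of entries estimated within $\Delta$.

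Let $Q_j(\mu)=\mathbb P(\mathrm{Poisson}(\mu)\ge j)$, and define

$$\Phi(\alpha)=\max_{\mu\ge0}\big[\alpha Q_r(\mu)^k-rQ_{r+1}(\mu)\big],\qquad \alpha^*=\inf_{\mu>0}\frac{rQ_{r+1}(\mu)}{Q_r(\mu)^k}.\tag{2}$$

The constant $\alpha^*$ is the orientability threshold [14, 15, 16]. The function $\Phi$ is convex and vanishes exactly for $\alpha\le\alpha^*$. The $\mu$-derivative of the bracket has the sign of $k\alpha Q_r(\mu)^{k-1}-\mu$. This is positive on an interval, because $\log Q_r$ is concave in $\log\mu$. For $\alpha>\alpha^*$ the unique maximizer is therefore the right endpoint of that interval, and

$$\Phi'(\alpha)=q^k,\qquad q=\text{the largest solution of } q=Q_r(k\alpha q^{k-1}).\tag{3}$$

For $U\subset V$, let $H[U]$ be the edges with all their vertices in $U$, and put

$$\Psi_\theta(H)=\max_{U\subset V}\big(|H[U]|-\theta|U|\big).$$

A list of edges inside $U$ is *$\theta$-dense on $U$* if every $Y\subset U$ meets at least $\theta|Y|$ of them. We write w.h.p. for "with probability tending to one as $n\to\infty$", and $\odot$ for the coordinatewise product.

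**Property 1.** *The mask has the following properties.*

P 1.1: $\Psi_r(H)/N\to\Phi(\alpha)$ in mean and in probability.

P 1.2: For every $a>0$ there is $a'>0$ such that, w.h.p., every set of at most $a'N$ vertices meets at most $aN$ edges.

P 1.3: The vertex–edge incidence graph has $O(1)$ expected cycles of each fixed length. A neighborhood of fixed radius of the vertices of $e^*$ is w.h.p. a forest.

P 1.4: If $U$ attains $\Psi_\theta(H)$, then $H[U]$ is $\theta$-dense on $U$. If $j$ edges are deleted from a list that is $\theta$-dense on $U$, and $\theta'<\theta$, then there is $U'\subset U$ with $|U\setminus U'|\le j/(\theta-\theta')$ such that the remaining edges inside $U'$ are $\theta'$-dense on $U'$.

*Proof.* By max-flow min-cut, $m-\Psi_r(H)$ is the largest number of edges that can each be assigned to one of their vertices, with at most $r$ edges per vertex. Lelarge [16] computed the limit of this number divided by $N$ for incidence graphs that converge locally to a Galton–Watson tree. For vertex degrees $\mathrm{Poisson}(k\alpha)$ and edge size $k$, as here, the limit is $\alpha-\Phi(\alpha)$. Bounded differences give concentration, which proves P 1.1.

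P 1.2 follows from a Chernoff bound and a union bound, and P 1.3 is the usual first-moment count.

The first claim of P 1.4 follows by comparing $U$ with $U\setminus Y$. For the second, let $U'\subset U$ attain $\Psi_{\theta'}$ for the remaining edges. The number of remaining edges that meet $U\setminus U'$ is at least $\theta|U\setminus U'|-j$. By optimality it is at most $\theta'|U\setminus U'|$. ∎

## 3. Converse Analysis

To bound the accuracy of every estimator, we first compute the rank of the linearized problem and then convert rank into entropy. In this section, $C$ denotes constants that depend only on $k,r,\alpha$ and the law of the factors.

Let $\mathbf J(p)$ be the Jacobian of $(f_e)_{e\in H}$, and let $\mathrm{rk}(H)$ be its maximal rank over $p$. Row $e$ has the block $a_{e,v}=\bigodot_{u\in e\setminus v}p_u$ at each $v\in e$. The rows inside a set $U$ use only $r|U|$ columns, so

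$$\mathrm{rk}(H)\le m-\Psi_r(H).\tag{4}$$

For a lower bound we are free to choose $p$. Through the proof of Lemma 1, let its coordinates be independent and uniform on $[-r^{-1/2},r^{-1/2}]$, so that $|a_{e,v}|\le1$.

Consider an auxiliary linear Gaussian model with independent unknowns $\xi_v\sim\mathcal N(0,\mathbf I)$. Each edge reveals $\sum_{v\in e}a_{e,v}^T\xi_v$ with independent Gaussian noise of variance $\lambda\in(0,1/2)$. The covariance update of belief propagation for this model is

$$\mathcal G(\mathbf C)_{v\to e}=\Big[\mathbf I+\sum_{e'\ni v,\ e'\ne e}\frac{a_{e',v}a_{e',v}^T}{\lambda+\sum_{u\in e'\setminus v}s_{u\to e'}}\Big]^{-1},\qquad s_{u\to e}=a_{e,u}^T\mathbf C_{u\to e}a_{e,u}.\tag{5}$$

Du, Ma, Wu, Kar and Moura [17] obtain geometric convergence of such recursions from a monotonicity property and a scaling property. We need a version whose rate does not depend on the graph. All matrix inequalities below are blockwise.

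**Property 2.** *Let $0\preceq\mathbf C\preceq\mathbf C'\preceq\mathbf I$ and $0\le\theta\le1$.*

P 2.1: $0\prec\mathcal G(\mathbf C)\preceq\mathcal G(\mathbf C')\preceq\mathbf I$.

P 2.2: $\mathcal G(\theta\mathbf C)\succeq\theta'\mathcal G(\mathbf C)$, where $\theta'=(\lambda+k\theta)/(\lambda+k)$.

*Proof.* P 2.1 is immediate from (5). For P 2.2, apply $\lambda+\theta s\ge\theta'(\lambda+s)$, valid for $0\le s\le k$, to each denominator. ∎

By P 2.1, the iterates $\mathbf C^{(i)}=\mathcal G^i(0)$ increase to a fixed point $\mathbf C^*$. By P 2.2 and induction,

$$\Big(1-\big(\tfrac{k}{k+\lambda}\big)^i\Big)\mathbf C^*\preceq\mathbf C^{(i)}\preceq\mathbf C^*.\tag{6}$$

**Lemma 1.** $\mathbb E\,\mathrm{rk}(H)=m-N\Phi(\alpha)+o(N)$.

*Proof.* Fix $\lambda$, and fix $i$ with $(k/(k+\lambda))^i\le\lambda$. Delete the edges on incidence cycles of length at most $4i+2$. By P 1.3 this changes both sides of (4) by $O(1)$ in expectation, so we assume there are no such cycles.

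Evaluate $s_{v\to e}$ at $\mathbf C^*$, and put

$$s_e=\sum_{v\in e}s_{v\to e},\qquad w_{e,v}=\frac{s_{v\to e}}{\lambda+s_e}.$$

Let $\tilde s_e$ be the variance of $\sum_va_{e,v}^T\xi_v$ given the observations on all other edges. Conditioning also on all unknowns at distance at least $i$ from $e$ can only decrease this variance. It leaves a tree, on which $\mathbf C^{(i)}$ is exact. Hence $\tilde s_e\ge(1-\lambda)s_e$ by (6). The Sherman–Morrison formula gives

$$\mathrm{rk}(H)\ge\operatorname{tr}\big[\mathbf J(\lambda\mathbf I+\mathbf J^T\mathbf J)^{-1}\mathbf J^T\big]=\sum_e\frac{\tilde s_e}{\lambda+\tilde s_e}\ge\sum_{e}\sum_{v\in e}w_{e,v}-\lambda m.\tag{7}$$

Let $\mathbf C_v$ be given by (5) at $\mathbf C^*$ with no edge excluded, and put $c_v=\operatorname{tr}\mathbf C_v$. Sherman–Morrison also gives

$$w_{e,v}=\frac{a_{e,v}^T\mathbf C_va_{e,v}}{\lambda+s_e-s_{v\to e}},\qquad\text{so}\qquad\sum_{e\ni v}w_{e,v}=\operatorname{tr}\big[\mathbf C_v(\mathbf C_v^{-1}-\mathbf I)\big]=r-c_v.\tag{8}$$

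Put $\kappa_e=\min_{v\in e}s_{v\to e}/\operatorname{tr}\mathbf C^*_{v\to e}\le1$. We claim that $\mathbb E\log(1/\kappa_e)\le C$, with $C$ independent of $\lambda$. By (6), the ratio for $v$ is at least $(a_{e,v}^Tz)^2/(2r)$, where $z$ is a top unit eigenvector of $\mathbf C^{(i)}_{v\to e}$. Since there are no short cycles, $z$ is independent of $(p_u)_{u\in e\setminus v}$. Choose an index $j$ with $|z_j|\ge r^{-1/2}$ and a vertex $u\in e\setminus v$. Then $a_{e,v}^Tz=b_1p_{u,j}+b_2$, where $(b_1,b_2)$ is independent of $p_{u,j}$ and $\mathbb E\log|b_1|\ge-C$. Integrating over $p_{u,j}$ proves the claim.

For $\tau\in[\lambda,1]$, let $U_\tau=\{v:c_v\le\tau\}$. Let $u=u(e)$ maximize $c_u$ over $e$, so that $s_{u\to e}\ge\kappa_ec_u$. If $e\not\subset U_\tau$, then $c_u>\tau$, and (8) gives

$$1-\sum_{v\in e\setminus U_\tau}w_{e,v}=\frac{\lambda}{\lambda+s_e}+\sum_{v\in e\cap U_\tau}w_{e,v}\le\min\Big\{1,\frac{k\tau}{\kappa_ec_u}\Big\}.$$

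Use (8) for the vertices in $U_\tau$ and this bound for the others. Since $r|U_\tau|+m-|H[U_\tau]|\ge m-\Psi_r(H)$,

$$\sum_{e,v}w_{e,v}\ge m-\Psi_r(H)-\sum_vc_v\mathbf 1\{c_v\le\tau\}-\sum_e\mathbf 1\{\tau<c_{u(e)}\}\min\Big\{1,\frac{k\tau}{\kappa_ec_{u(e)}}\Big\}.$$

Integrate against $d\tau/\tau$ on $[\lambda,1]$. Each vertex term contributes at most $1$, and each edge term at most $1+\log(k/\kappa_e)$. With (7), this yields

$$\mathrm{rk}(H)\ge m-\Psi_r(H)-\lambda m-CN/\log(1/\lambda).$$

Let $n\to\infty$ and then $\lambda\to0$, and use (4) and P 1.1. ∎

We now return to the factor law of Section 2. Write $\mathrm{Ent}$ for differential entropy with all positions held fixed, and $T_F=(T_e)_{e\in F}$. The next lemma uses integrality to bound a determinant from below, an idea familiar from [18].

**Lemma 2.** *If $\mathrm{rk}(F)=|F|$, then $T_F$ has a density and $|\mathrm{Ent}(T_F)|\le C|F|$.*

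*Proof.* The upper bound follows from the finite variance of the entries.

For the lower bound, choose $|F|$ coordinates $p'$ of $p$ whose Jacobian minor $D(p)$ is a nonzero polynomial. Its coefficients are integers, and its degrees in the individual variables sum to at most $kr|F|$. If $X$ has density at most $b$, then $\mathbb E\log|X-z|\ge-2b$ for every complex $z$. Factor $D$ in one variable, pass to the leading coefficient, and repeat. The process ends at a nonzero integer, so $\mathbb E\log|D|\ge-2bkr|F|$.

Given the other coordinates, a value of $T_F$ has at most $k^{|F|}$ preimages $p'$ with $D\ne0$, by Bézout's theorem. Conditioning and changing variables therefore give

$$\mathrm{Ent}(T_F)\ge\mathrm{Ent}(p')+\mathbb E\log|D|-|F|\log k\ge-C|F|.\qquad∎$$

Applying the two lemmas to a slightly enlarged mask gives the following result.

**Theorem 1.** *Let the observations be noiseless. For every sequence of estimators, every $\Delta\in(0,1)$ and every $\gamma\in(0,1]$,*

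$$\limsup_{n\to\infty}\mathbb P\big(|\hat T_{e^*}-T_{e^*}|\le\Delta\big)\le\frac{\Phi(\alpha+\gamma)-\Phi(\alpha)}{\gamma}+\frac{C}{\gamma\log(1/\Delta)}.$$

*Hence, as $\Delta\to0$, the best achievable fraction tends to $0$ if $\alpha<\alpha^*$, and its limit is at most $q^k$ if $\alpha>\alpha^*$.*

*Proof.* Draw a list $H'$ of about $\gamma N$ further uniform positions. Let $F\subset H$ be a basis for the generic Jacobian rows of $H$, and extend it by $F'\subset H'$ to a basis for $H\cup H'$. By Lemma 2, $\mathrm{Ent}(T_{F'}\mid T_F)\ge-CN$.

By Sard's theorem, $T_F$ is almost surely a regular value of $(f_e)_{e\in F}$. At each point of its fiber the rows of $F$ span all rows of $H$, so $T_H$ is constant on each connected component of the fiber. A real algebraic set in $\mathbb R^{rN}$ defined by equations of degree at most $k$ has at most $(2k)^{rN}$ components [19]. Therefore $\mathrm{Ent}(T_{F'}\mid T_H)\ge-CN$ as well.

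Let $\rho_e$ be the probability, given the positions, that $|\hat T_e-T_e|\le\Delta$. Conditioning on whether this event occurs gives

$$\mathrm{Ent}(T_e\mid\hat T_e)\le\log2+\rho_e\log(2\Delta)+\frac{1-\rho_e}{2}\log\frac{C}{1-\rho_e}\le C-\rho_e\log\frac1\Delta.$$

The sum of the left side over $e\in F'$ is at least $\mathrm{Ent}(T_{F'}\mid T_H)$. Consequently

$$\sum_{e\in H'}\rho_e\le|H'|-|F'|+CN/\log(1/\Delta).$$

Each $e\in H'$ is distributed as $e^*$. By Lemma 1, $\mathbb E(|H'|-|F'|)=N(\Phi(\alpha+\gamma)-\Phi(\alpha))+o(N)$. Taking expectations proves the bound. The last statement follows from (2) and (3). ∎

The proof allows randomized estimators, so the bound also holds under independent noise.

## 4. Stability Analysis

We now show that the fraction $q^k$ is attained with error proportional to the noise. The argument has three parts. On a dense part of the mask, an approximate solution must be obtained from the true factors by a bounded number of linear maps. In each class, one of these maps must then apply almost everywhere. Finally, the solution extends beyond the dense part by solving $r\times r$ linear systems.

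### 4.1. The dense part of the mask

Fix $\alpha>\alpha^*$ and $\eta>0$. By (3), we can choose $\gamma>0$ with $\alpha-2\gamma>\alpha^*$, and then $0<\epsilon<\Phi(\alpha-\gamma)/4$, such that

$$\big(\Phi(\alpha-\gamma)-\Phi(\alpha-2\gamma)-3\epsilon\big)/\gamma>q^k-\eta/4.\tag{9}$$

Let $H_1$ be the last $\lceil\gamma N\rceil$ edges of $H$, and let $H_0$ be the rest. Let $S$ attain $\Psi_{r+2\epsilon}(H_0)$. By P 1.1, $S$ contains at least $\epsilon N$ edges w.h.p. By P 1.2, there is then $c>0$ such that w.h.p. $|S\cap V_t|\ge cn$ for every $t$.

Put $Z_0=S$. Obtain $Z_{j+1}$ from $Z_j$ by adding each vertex that lies in $r$ edges of $H_0$ whose other vertices are all in $Z_j$. Let $L=\lceil1/\epsilon\rceil$.

**Lemma 3.** $\liminf_n\mathbb P(e^*\subset Z_L)\ge q^k-\eta/4$.

*Proof.* Put $\Psi=\Psi_{r+3\epsilon}$, so that $0\le\Psi_r-\Psi\le3\epsilon N$. The function $|H[U]|-\theta|U|$ is jointly supermodular in $(H,U)$, so $\Psi$ is supermodular in the edge set. The expected gain from one more random edge is thus nondecreasing in the number of edges. Each gain is at most one. By (9) and P 1.1, adding $e^*$ to $H_0$ increases $\Psi$ with probability at least $q^k-\eta/4$ for large $n$.

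In that event a new maximizer $S^+$ contains $e^*$. By P 1.4, every nonempty $Y\subset S^+\setminus S$ meets at least $(r+3\epsilon)|Y|-1$ edges of $H_0[S^+]$, and hence at least $r|Y|$ of them. Comparing $S$ with $S\cup S^+$ shows that $S^+\setminus S$ meets at most $(r+2\epsilon)|S^+\setminus S|$ of these edges. Thus $|S^+\setminus S|\le1/\epsilon$.

Join two vertices of $S^+\setminus S$ if they share an edge of $H_0[S^+]$, and let $Y$ be the union of the components that meet $e^*$. By P 1.3 we may assume that the edges meeting $Y$ form a forest. If $Y\neq\emptyset$, at most $|Y|-1$ of them meet $Y$ more than once, so more than $(r-1)|Y|$ meet it exactly once. Some vertex of $Y$ therefore lies in $r$ edges of $H_0[S^+]$ whose other vertices are outside $Y$. Remove this vertex from $Y$ and repeat. This shows that $Y\subset Z_L$. ∎

We will use the following counting device twice. It is related to the first-moment entropy inequalities of [20]. Let $\mathcal A$ be a set of positions inside $U$, and let $h:U\to[0,\infty)$. Put $h(e)=\max_{v\in e}h(v)$ and $W(e)=\mathbf 1_{\mathcal A}(e)\exp(h(e)/\theta)$. Suppose that the edges of $H_0$ in $\mathcal A$ are $\theta$-dense on $U$. Applying density to the level sets of $h$ gives $\sum_{e\in H_0\cap\mathcal A}h(e)\ge\theta\sum_vh(v)$. Hence

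$$1\le\exp\Big(-\sum_{v\in U}h(v)\Big)\prod_{e\in H}\big(1+W(e)\big).\tag{10}$$

Call $\Gamma\subset\{0,\dots,M\}^k$ *Latin* if no two of its tuples differ in exactly one coordinate. A labeling $\ell$ of vertices *satisfies* $\Gamma$ at $e$ if $(\ell(e_1),\dots,\ell(e_k))\in\Gamma$.

**Lemma 4.** *For every $\zeta>0$ there is $\beta_1>0$ such that the following holds w.h.p. for every fixed $M$. If $\Gamma$ is Latin and $\ell:S\to\{0,\dots,M\}$ satisfies it at all but $\beta_1N$ edges of $H[S]$, then $\ell$ satisfies it at all but $\zeta n^k$ positions inside $S$.*

*Proof.* There are finitely many $\Gamma$, so fix one. Fix also an integer $R$. Consider a set $U$ together with an $R$-tuple of labelings of $U$. Let $\mathcal A$ be the positions inside $U$ at which all $R$ labelings satisfy $\Gamma$. For $v\in U\cap V_t$, let $n(v)$ count the vertices of $U\cap V_t$ with the same $R$ labels as $v$. Take $h(v)=\log(n/n(v))$ and $\theta=1$.

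Given all coordinates of $e\in\mathcal A$ except $e_t$, the $R$ labels of $e_t$ are determined. Thus $\mathbb E[\mathbf 1_{\mathcal A}(e)\exp h(e_t)]\le1$ for uniform $e$, and so $\mathbb EW\le k$. For a fixed $U$ and a fixed table of label counts in each class, the sum of $\exp(-\sum_vh(v))$ over the tuples of labelings is at most one. There are $2^N$ sets and polynomially many tables. By (10) and Markov's inequality, w.h.p. at most $\exp(CN)$ choices of $U$ and labelings make $H_0\cap\mathcal A$ $1$-dense on $U$. Here $C$ does not depend on $M$ or $R$.

It follows that every sublist of $H_0$ that is $1$-dense on a set $U$ is satisfied by at most $\exp(CN/R)$ labelings of $U$. Indeed, every $R$-tuple of such labelings was counted.

For each way of deleting at most $\beta_1N$ edges from $H_0[S]$, P 1.4 gives $U\subset S$ with $|S\setminus U|\le\beta_1N$ on which the remaining edges are $1$-dense. List all labelings of $U$ that satisfy those edges. The whole list depends only on $H_0$. For small $\beta_1$ and large $R$, it has at most $\exp(\zeta\gamma N/20)$ members.

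Suppose a member violates $\Gamma$ at $\zeta n^k/2$ or more positions inside its set $U$. By Chernoff's bound, it violates $\Gamma$ at fewer than $\zeta\gamma N/4$ edges of $H_1$ with probability at most $\exp(-\zeta\gamma N/16)$. W.h.p. this happens for no member.

Every $\ell$ in the statement restricts to a member of the list. The positions meeting $S\setminus U$ form a fraction at most $k\beta_1$ of $\Omega$. It therefore suffices to require also $\beta_1<\min\{\zeta\gamma/4,\zeta/(2k)\}$. ∎

### 4.2. The structure of approximate solutions

Let $1/\delta$ be an integer. Divide $[-1,1]^r$ into cubes of side $\delta$, and call their centers *grid points*. Fix a constant $B$. A *spread configuration* $x$ on $U\subset V$ assigns a grid point to each vertex of $U$, using each grid point at most $B\delta^rn$ times in each class.

In this subsection $p$ is a fixed spread configuration on $V$. Constants may depend on $B$ and on the parameters already chosen, but not on $n,\delta,p$ or $x$. Limits are taken with $\delta$ fixed. Put $c_0=2kr+4$, and define the agreement set

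$$\mathcal A(x)=\{e\subset U:\ |f_e(x)-f_e(p)|\le c_0\delta\}.$$

For $v\in U\cap V_t$, let $n(v)$ now count the $u\in U\cap V_t$ with $(p_u,x_u)=(p_v,x_v)$, and put

$$h_x(v)=\min\Big\{r\log\frac1\delta,\ \log\frac{B\delta^rn}{n(v)}\Big\}\ge0.$$

Roughly, $h_x(v)$ is the information needed to specify $x_v$ given $p_v$. The next lemma shows that agreement is rare where this information is large.

**Lemma 5.** *Let $\theta_1=r+\epsilon/2$. For every spread $x$ and every $j\ge0$, at most $C\exp(-j/\theta_1)\,n^k$ positions $e\in\mathcal A(x)$ have $h_x(e)\ge j$.*

*Proof.* We first prove a form of the double large sieve inequality [21]. Let $\nu_1,\nu_2$ be measures of mass at most one on $[-1,1]^{2r}$. Let $\mathbf D$ be diagonal with nonzero entries in $[-1,1]$. For $\tau\ge1$, let $m_i$ be the largest $\nu_i$-mass of a cube of side $1/\tau$. Then

$$I(\tau):=\iint\exp(\mathrm i\tau z^T\mathbf Dz')\,d\nu_1(z)\,d\nu_2(z')\quad\text{satisfies}\quad|I(\tau)|^2\le\frac{C\tau^{2r}m_1m_2}{|\det\mathbf D|}.\tag{11}$$

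To see this, fix a real Schwartz function $\phi$ that is at least one on $[-1,1]^{2r}$ and has Fourier support in that cube. Put $G(z)=\phi(z)\int\exp(\mathrm i\tau z^T\mathbf Dz')\,d\nu_2(z')$. Its Fourier support lies in $[-2\tau,2\tau]^{2r}$, so $G=G*\tau^{2r}\chi(\tau\,\cdot)$ for a fixed Schwartz function $\chi$. Two applications of Cauchy–Schwarz give

$$|I(\tau)|^2\le\int|G|^2d\nu_1\le C\tau^{2r}m_1\|G\|_2^2.$$

In the expansion of $\|G\|_2^2$, only pairs $z',z''$ with $\|\tau\mathbf D(z'-z'')\|_\infty\le2$ contribute. For fixed $z'$, these $z''$ are covered by $C/|\det\mathbf D|$ cubes of side $1/\tau$. This proves (11).

We may assume $j\le r\log(1/\delta)$. By symmetry it suffices to count positions with $h_x(e_1)\ge j$. Fix $e_3,\dots,e_k\in U$. Then $f_e(p)-f_e(x)=z^T\mathbf Dz'$, where

$$z=(p_{e_1},x_{e_1}),\qquad z'=(p_{e_2},x_{e_2}),\qquad\mathbf D=\operatorname{diag}\Big(\bigodot_{t\ge3}p_{e_t},\,-\bigodot_{t\ge3}x_{e_t}\Big).$$

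For $k=2$ the empty products are vectors of ones.

Let $\nu_1$ put mass $1/n$ at $(p_v,x_v)$ for each $v\in U\cap V_1$ with $h_x(v)\ge j$. Let $\nu_2$ do so for each $v\in U\cap V_2$. Every atom of $\nu_1$ has mass at most $B\delta^r\exp(-j)$, and $p$ is spread. So for $1\le\tau\le1/\delta$,

$$m_1\le C(\tau\delta)^{-2r}\delta^r\exp(-j),\qquad m_2\le C\tau^{-r}.$$

Since $|I|\le1$ and $\theta_1>2$, inequality (11) implies

$$|I(\tau)|\le C\big(|\det\mathbf D|^{-1}(\tau\delta)^{-r}\exp(-j)\big)^{1/\theta_1}.$$

Majorize the indicator of $[-c_0,c_0]$ by an integrable function with Fourier support in $[-1,1]$. This gives

$$(\nu_1\otimes\nu_2)\{|z^T\mathbf Dz'|\le c_0\delta\}\le C\delta\int_0^{1/\delta}|I(\tau)|\,d\tau\le C|\det\mathbf D|^{-1/\theta_1}\exp(-j/\theta_1).$$

Here we used $r/\theta_1<1$ and, for the range $\tau\le1$, the bound $\delta\le\exp(-j/\theta_1)$.

It remains to average over $e_3,\dots,e_k$. Both $p$ and $x$ are spread, grid coordinates are odd multiples of $\delta/2$, and $2/\theta_1<1$. Cauchy–Schwarz therefore gives

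$$\frac1n\sum_{v\in U\cap V_t}\prod_{a=1}^r|p_{v,a}x_{v,a}|^{-1/\theta_1}\le C.\qquad∎$$

Call a spread configuration $x$ on $U$ *supported* if the edges of $H_0$ in $\mathcal A(x)$ are $(r+\epsilon)$-dense on $U$. Although such an $x$ may be chosen after seeing the mask, the mask cannot concentrate on a small set determined by $x$.

**Lemma 6.** *For every $\beta'>0$ there is $\xi>0$, independent of $\delta$, with the following property. Assign to each spread configuration $x$ a set $\mathcal E(x)$ of at most $\xi n^k$ positions, without reference to $H$. Then w.h.p., for every supported $x$, at most $\beta'N$ edges of $H$ lie in $\mathcal E(x)$.*

*Proof.* Fix $U$ and the table that counts each pair $(p_v,x_v)$ in each class. There are $(2/\delta)^r$ grid points and $p$ is spread. Hence the sum of

$$\exp(-h_x(v))\le\delta^r+\frac{n(v)}{B\delta^rn}$$

over the possible values of $x_v$ is at most $2^r+1$. There are polynomially many tables. Summing also over $U$, we obtain for large $n$

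$$\sum_x\exp\Big(-\sum_vh_x(v)\Big)\le(2^r+3)^N.$$

Use (10) with $\mathcal A=\mathcal A(x)$, $h=h_x$ and $\theta=r+\epsilon>\theta_1$. By Lemma 5, $W$ has a moment of order greater than one that is bounded uniformly in $x$ and $\delta$. In particular $\mathbb EW\le C_1$.

Choose $\Lambda$ with $\Lambda^{\beta'}\ge2(2^r+3)(2+C_1)^\alpha$. By Hölder's inequality, there is $\xi>0$ such that $\Lambda\,\mathbb E[(1+W)\mathbf 1_{\mathcal E}]\le1$ whenever $|\mathcal E|\le\xi n^k$. Independence of the edges gives

$$\mathbb E\sum_{x\text{ supported}}\Lambda^{|H\cap\mathcal E(x)|}\le(2^r+3)^N(2+C_1)^m\le2^{-N}\Lambda^{\beta'N}.$$

Markov's inequality completes the proof. ∎

Next we describe agreement sets up to small exceptions. We need an anticoncentration bound. Let $P$ be a nonzero polynomial whose degree and number of variables are bounded in terms of $k$ and $r$. Evaluate it on the vectors that a spread configuration on $U$ assigns to independent uniform vertices of prescribed classes. Then

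$$\mathbb P\big(\text{all the vertices lie in }U\text{ and }|P|\le s\|P\|\big)\le\omega(s+\delta),\qquad\lim_{u\to0}\omega(u)=0.\tag{12}$$

Indeed, moving each point uniformly within its cube gives a bounded density and changes $P$ by at most $C\delta\|P\|$. The sublevel sets of polynomials of norm one have uniformly small volume.

Call a tuple $(g_1,\dots,g_k)$ of $r\times r$ matrices a *$K$-symmetry* if every $\|g_t\|\le K$ and the multilinear form $f(g_1\cdot,\dots,g_k\cdot)-f$ has norm at most $K\delta$.

**Lemma 7.** *For every $\xi>0$ there are $M,K,\delta_0$ such that the following holds for $\delta\le\delta_0$. Every spread $x$ on $U$ admits a labeling $\ell:U\to\{0,\dots,M\}$, matrices $g^{(1)},\dots,g^{(M)}$ and a Latin $\Gamma\subset\{1,\dots,M\}^k$ such that:*

1. *$|x_v-g^{(\ell(v))}p_v|\le K\delta$ whenever $\ell(v)\ne0$;*
2. *the matrices of each tuple in $\Gamma$ form a $K$-symmetry;*
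3. *$\ell$ satisfies $\Gamma$ on $\mathcal A(x)$, except on a set $\mathcal E(x)$ of at most $\xi n^k$ positions.*

*Proof.* The constants $K_0\le K_1\le\cdots$ below depend on $\xi$, and $\delta$ is small in terms of them.

*Finding the matrices.* We use dependent random choice [22]. Put $\xi_1=\xi/(4k)$. Call $v\in V_1$ heavy if it lies in at least $\xi_1n^{k-1}$ positions of $\mathcal A(x)$. Draw $r$ independent uniform tuples from $V_2\times\dots\times V_k$. If they lie in $U$, let $\mathbf P$ and $\mathbf X$ be the $r\times r$ matrices whose rows are the products $\bigodot p_u$ and $\bigodot x_u$ over these tuples.

By (12), there is $s>0$ such that, for each heavy $v$, the following event has probability at least $\xi_1^r/2$: all $r$ tuples complete $v$ to positions in $\mathcal A(x)$, and $|\det\mathbf X|>s$. In that event $|\mathbf Xx_v-\mathbf Pp_v|\le c_0\sqrt r\,\delta$. So $g=\mathbf X^{-1}\mathbf P$ satisfies $\|g\|\le K_0$ and $|x_v-gp_v|\le K_0\delta$.

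Hence a bounded number of such matrices serve all but $\xi_1n$ heavy vertices. Repeat this in every class, obtaining at most $M$ matrices in total. Label each served vertex by one of its matrices, and label the rest $0$. At most $2k\xi_1n^k=\xi n^k/2$ positions of $\mathcal A(x)$ contain a label $0$.

*The tuples are symmetries.* If $e\in\mathcal A(x)$ carries the matrices $(g_1,\dots,g_k)$, then

$$|f(g_1p_{e_1},\dots,g_kp_{e_k})-f_e(p)|\le K_1\delta.$$

If the tuple is not a $K_2$-symmetry, (12) bounds the fraction of such positions by $\omega(K_1/K_2+\delta)$. Choose $K_2$ so that this is at most $\xi/(2M^k)$. Outside a set of at most $\xi n^k$ positions, every position of $\mathcal A(x)$ then carries a $K_2$-symmetry.

*Making the relation Latin.* Suppose that two $K_2$-symmetries $g,\tilde g$ satisfy $\|g_t-\tilde g_t\|\le d$ for $t\ge2$. Let $u_1,\dots,u_r$ be the standard basis. Let $\mathbf Y$ have rows $\bigodot_{t\ge2}g_tu_a$, and define $\tilde{\mathbf Y}$ likewise. Since $f(z,u_a,\dots,u_a)=z_a$, we have

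$$\mathbf Yg_1=\mathbf I+O(\delta),\qquad\tilde{\mathbf Y}\tilde g_1=\mathbf I+O(\delta),\qquad\mathbf Y-\tilde{\mathbf Y}=O(d).$$

The first relation gives $\|\mathbf Y^{-1}\|\le2K_2$. Hence $\|g_1-\tilde g_1\|\le K_3(d+\delta)$ for some $K_3\ge1$. The same holds for every coordinate.

Our matrices have fewer than $M^2$ pairwise distances. So for some $d=(2K_3)^i\delta$ with $0\le i\le M^2$, no distance lies in $(d,2K_3d]$. Being within distance $d$ is then an equivalence relation. Merge equivalent labels, represent each class by one of its matrices, and let $\Gamma$ be the image of the tuples that are $K_2$-symmetries. The preceding bound shows that $\Gamma$ is Latin. Merging changes all errors by $O(d)=O(\delta)$. ∎

### 4.3. The estimator

Combining these lemmas, we obtain the counterpart of Theorem 1.

**Theorem 2.** *Let $\alpha>\alpha^*$ and $\eta>0$. There are $\beta>0$ and $K<\infty$, independent of $n$ and $\sigma$, such that for every $\sigma\in(0,1]$ some estimator has the following guarantee. Suppose that w.h.p. $|y_e-T_e|\le\sigma$ for all but $\beta N$ edges, the errors being otherwise arbitrary and possibly dependent on $p$ and $H$. Then*

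$$\liminf_{n\to\infty}\mathbb P\big(|\hat T_{e^*}-T_{e^*}|\le K\sigma\big)\ge q^k-\eta.$$

*Proof.* **Constants.** By $L$ applications of P 1.2, choose $0<\zeta'<1/(k+1)$ such that, w.h.p., at most $\eta n/4$ vertices lie within distance $L$ of any set of $3\zeta'N$ vertices. Take $\beta_1$ from Lemma 4 with $\zeta=c^k\zeta'$. Choose $\beta$ so that $4\beta\le\beta_1/3$, $4k\beta\le\zeta'$, and w.h.p. any $4\beta N/\epsilon$ vertices meet at most $\beta_1N/3$ edges. None of these choices involves the law of the factors.

**Definition of the estimator.** Choose $R_0\ge1$ so that, w.h.p., the vertices with a coordinate outside $[-R_0,R_0]$ number at most $\eta n/4$ and meet at most $\beta N$ edges. For the analysis, redraw those coordinates from the law conditioned on that interval. Divide the factors by $R_0$, and round them to the grid with $\delta=1/\lceil1/\sigma\rceil\in[\sigma/2,\sigma]$.

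From now on, $p$ denotes the rounded configuration. It is independent of $H$, and w.h.p. it is spread, with $B$ independent of $\sigma$. We condition on it.

The estimator finds any spread configuration $x$ on $V$ such that

$$|f_e(x)-R_0^{-k}y_e|\le(kr+2)\delta\quad\text{for all but }2\beta N\text{ edges},\tag{13}$$

and outputs $\hat T_e=R_0^kf_e(x)$. It outputs zero if there is no such $x$. W.h.p. $p$ satisfies (13), so all but $4\beta N$ edges lie in $\mathcal A(x)$.

It suffices to show $|f_e(x)-f_e(p)|=O(\delta)$ on enough positions. Since $|f_e|\le r$ on the grid, we may assume that $\delta$ is below any constant fixed in the proof.

**Recovery on $S$.** Take $\xi$ from Lemma 6 with $\beta'=\beta_1/3$, and use the sets $\mathcal E$ of Lemma 7. Delete from $H_0[S]$ the edges outside $\mathcal A(x)$. By P 1.4, the restriction of $x$ to some $U\subset S$ with $|S\setminus U|\le4\beta N/\epsilon$ is supported. Take its labeling and relation $\Gamma$ from Lemma 7, and label $S\setminus U$ by $0$.

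An edge of $H[S]$ can violate $\Gamma$ only if it lies outside $\mathcal A(x)$, meets $S\setminus U$, or lies in $\mathcal E(x|_U)$. Each case accounts for at most $\beta_1N/3$ edges. By Lemma 4, at most a fraction $\zeta'$ of the positions inside $S$ violate $\Gamma$.

For each $t$, averaging gives a choice of the other coordinates for which all but a fraction $\zeta'$ of $S\cap V_t$ satisfy $\Gamma$. Since $\Gamma$ is Latin, these vertices share one label. Let $g_t$ be its matrix. Because $(k+1)\zeta'<1$, some position carries these $k$ labels and satisfies $\Gamma$. Thus $(g_1,\dots,g_k)$ is an $O(1)$-symmetry, and

$$|x_v-g_tp_v|=O(\delta)\qquad(v\in V_t)\tag{14}$$

holds for all but $\zeta'N$ vertices of $S$.

**Extension to $Z_L$.** Given $r$ edges through a vertex $v$, let $\mathbf P$ and $\mathbf X$ have rows $\bigodot_{u\in e\setminus v}p_u$ and $\bigodot_{u\in e\setminus v}x_u$. Call $v$ *faulty* in any of these cases:

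- it is one of the exceptions to (14) in $S$;
- it lies in an edge outside $\mathcal A(x)$;
- some $r$ edges of $H_0$ through $v$ give $|\det\mathbf P|\le s$.

By (12), the expected number of vertices of the third kind is at most $(k\alpha)^r\omega(s+\delta)N$. This number is concentrated by bounded differences. For a small constant $s$, there are therefore w.h.p. at most $3\zeta'N$ faulty vertices.

We show by induction on $j\le L$ that (14) holds for every $v\in Z_j$ with no faulty vertex within distance $j$. The case $j=0$ holds by definition. For a vertex $v\in V_t$ added at step $j$, take the $r$ edges that added it. Their other vertices satisfy (14), so the symmetry property gives $\mathbf Xg_t=\mathbf P+O(\delta)$. Since $|\det\mathbf P|>s$, the inverse $\mathbf X^{-1}=g_t(\mathbf Xg_t)^{-1}$ is bounded. The edges lie in $\mathcal A(x)$, so $\mathbf Xx_v=\mathbf Pp_v+O(\delta)$. Together these relations give (14) for $v$.

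If all vertices of $e$ satisfy (14), the symmetry property gives $|f_e(x)-f_e(p)|=O(\delta)$. Hence $|\hat T_e-T_e|\le K\sigma$ for every $e\subset Z_L$ that avoids the redrawn vertices and the $L$-neighborhood of the faulty vertices. Each exclusion removes a fraction at most $\eta/4$ of the positions. Lemma 3 completes the proof. ∎

Independent noise of standard deviation $\sigma_0$, Gaussian or not, meets the hypothesis of Theorem 2 with $\sigma$ a constant multiple of $\sigma_0$. Theorems 1 and 2 therefore determine the best achievable fraction in the limit $n\to\infty$, then $\sigma_0\to0$, then $\Delta\to0$. It equals $0$ for $\alpha<\alpha^*$ and $q^k$ for $\alpha>\alpha^*$.

## 5. Conclusion

We have analyzed the completion of matrices and tensors of rank $r\ge2$ from a number of random entries proportional to the dimension. Noise-stable estimation becomes possible at the orientability threshold $\alpha^*$. Above it, the optimal fraction of entries is $q^k$, and it is approached with an error linear in the noise level and independent of the dimension. The critical point $\alpha=\alpha^*$ is not covered. The estimator (13) uses exhaustive search, and we make no claim about polynomial time; for $k\ge3$ a computational gap is expected [23].
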